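\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{epigraph}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{When Profiling Preserves the (Diamond) Paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{whit} shows that the Diamond paradox returns to the search model of \cite{wol} once firms control what visitors learn. We let each visitor also form an impression of the product that the firm cannot suppress. The firm may target its disclosure, but not its price, using data correlated with that impression. Match values have a positive continuous density, and impressions and data are finite-valued and satisfy smoothness and support conditions. With infinitely many firms and sufficiently weak impressions, a rank condition separates two extremes. If the data span the impressions in the sense of \cite{cm}, then at every positive search cost, no symmetric equilibrium has active search or positive consumer surplus. If they do not, then generically every symmetric equilibrium approaches marginal-cost pricing and the first best as the search cost vanishes, at a cube-root rate. For impressions of any strength, the same condition generically decides whether symmetric equilibria can approach the competitive outcome. We give partial extensions to finite markets.
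\end{abstract}

\noindent\textbf{\textit{JEL Classifications:}} C72; D82; D83
\newpage

\setlength{\epigraphwidth}{2.5in}
\epigraph{You better shop around.}{The Miracles (Shop Around)}

\section{Introduction}

In \cite{diamond}, any positive search cost turns every seller into a monopolist. The standard answer is that of \cite{wol}: consumers search because they learn how well each product suits them, and in a large market prices fall to cost as search becomes cheap. \cite{whit} identifies a serious weakness in that answer. If firms choose what their visitors learn, they pool good news until a buyer is just willing to stop. Nothing is left to pay for a visit, and the paradox is back.

Actual markets lie between these two models. A dealer chooses the route of a test drive, but the customer still sits in the car and forms an opinion. The dealer, in turn, watches her and adjusts the demonstration, much as a website adjusts a product page to a visitor's clicks. Which model describes such a market when search is cheap? Does competition work, or does persuasion defeat it?

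We answer this question by adding two finite-valued random variables to Whitmeyer's model. At each firm the consumer observes an \textit{impression}, which is informative about her match value. The firm has \textit{data}, which are correlated with the impression and which the consumer need not see. The firm sets a single price and commits to an arbitrary signal about the match value and the data. There are no menus, fees or side bets, and all consumers have the same search cost $c>0$.

The answer turns on a rank condition. Say that the data \textit{span} the impressions if the distributions of the data given the different impressions, evaluated at the best match value, are linearly independent. Our main result, Theorem \ref{main}, concerns symmetric equilibria with infinitely many firms and sufficiently weak impressions, under the regularity conditions of Section \ref{model}. If the data span, the paradox holds exactly and for \textit{every} $c>0$: nobody searches and consumer surplus is zero. If they do not span then, outside a nongeneric case, \textit{every} equilibrium becomes competitive as $c\to0$. Prices vanish like $c^{1/3}$ and consumers obtain the entire first-best surplus. In the frictionless limit, consumers thus get everything or nothing.

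The reason is as follows. Search must be paid for out of the rents that firms leave to visitors. A firm would like to say only whether the match passes a cutoff, and to charge what that news is worth. But consumers with different impressions value a pass differently, so a price that attracts the skeptics leaves a rent to the enthusiasts. A firm with data can apply a slightly tougher cutoff to visitors who look like skeptics. A skeptic knows that she probably faced the tougher test, so a pass is better news to her. Moving the cutoffs has a first-order effect on willingness to pay and only a second-order effect on surplus. With spanning, the firm can equalize all valuations in this way, and we show that it chooses to do so exactly. Without spanning it generically cannot, and we show that more elaborate signals are of no help to first order.

There are three further findings. Theorem \ref{strong} drops the requirement that impressions be weak: with infinitely many firms, spanning keeps prices bounded away from cost, whereas generic failure of spanning yields equilibria that converge to the competitive outcome. Theorem \ref{scale} solves the latter case in closed form when the search cost and the strength of impressions vanish together. Their ratio selects a unique outcome on a path from Diamond to Bertrand. Theorem \ref{finite} treats finitely many firms with weak impressions. It is partial, because under spanning it rules out search only if the number of firms is large given $c$.

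This paper builds directly on \cite{whit}, later incorporated into \cite{aw24}. \cite{aw23} and \cite{heli} obtain the informational version of the paradox, without prices. Subsequent work escapes it through heterogeneous search costs: \cite{bk} add consumers who search for free, and \cite{hh} allow costs arbitrarily close to zero. Here consumers are \textit{ex ante} identical, and we find that the paradox can be either robust or fragile depending on what firms know.

Two papers anticipate the idea that privacy sustains competition. \cite{lau} shows that a matching market becomes efficient as frictions vanish if buyers' values are private, but need not if sellers observe them. \cite{bl} reach a related conclusion about the disclosure of a common state, without prices, by comparing observed and unobserved beliefs. We allow imperfect data and locate the boundary between the two regimes. We also show that the monopoly outcome does not require personalized prices.

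The rank condition is that of \cite{cm}; see also \cite{rs}. They use transfers that depend on correlated information. \cite{kra} obtains full extraction by combining disclosure with report-contingent transfers. Our firms have only a uniform price, which the consumer may refuse, and the targeting of information takes the place of the side bet. The cutoff signal itself is familiar from \cite{ar}. \cite{kmzl} and \cite{gs} study persuasion of a privately informed receiver, and \cite{tw} study a monopolist who can add to a buyer's information. The technical contribution here is the calculation of the rent left by a seller who chooses a price and a targeted signal together (Lemmata \ref{rent} and \ref{zero}).

\section{Model}\label{model}

There are $n$ firms, $2\le n\le\infty$, with zero marginal cost, and a unit mass of consumers with unit demand and outside option $0$. A consumer who buys at price $p$ a product with match value $x$ gets $x-p$. The match value $X$ has distribution $G$ on $[0,1]$, with mean $\mu$ and a continuous, strictly positive density $g$.

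A visit also generates an impression $s\in S$ and data $t\in T$, where $S$ and $T$ are finite. Given $X=x$, the pair $(s,t)$ has probability
\[
f_\sigma(s,t\mid x)=f\big(s,t\mid 1-\sigma(1-x)\big).
\]
Here $f$ is a fixed likelihood and $\sigma\in(0,1]$ is the \textit{strength} of impressions. At $\sigma=1$ the likelihood is $f$ itself. As $\sigma\to0$, the pair $(s,t)$ becomes uninformative about $X$, although $s$ and $t$ may remain correlated with each other. The triples $(X,s,t)$ are i.i.d.\ across firms and consumers. We maintain the following assumption throughout.

\begin{assumption}\label{ass}
Each $f(s,t\mid\cdot)$ is continuously differentiable on $[0,1]$. There are partitions $\{S_j\}$ of $S$ and $\{T_j\}$ of $T$ into equally many nonempty blocks such that, for every $x$, we have $f(s,t\mid x)>0$ if and only if $(s,t)\in S_j\times T_j$ for some $j$.
\end{assumption}

The leading case is a single block, which means full support. Several blocks allow for information, the index $j$, that both parties observe. Write $\phi>0$ for the smallest positive value of $f$, and let $f_\sigma(t\mid x)=\sum_s f_\sigma(s,t\mid x)$.

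Each firm chooses a \textit{policy}: a price $p\in[0,1]$ and a measurable signal $\pi:[0,1]\times T\to\Delta(\Omega)$, where $\Omega$ is any compact metric space. Given $(x,t)$, the realization $\omega$ is independent of $s$. A visitor observes the policy, $\omega$ and $s$, and her \textit{net value} is
\[
Y=\E[X\mid \omega,s]-p .
\]
When $S$ and $T$ are singletons, this is the hidden-price model of \cite{whit}.

Search is sequential, in random order and with recall. The first visit is free and each later one costs $c>0$. We study symmetric equilibria, pure or mixed, in which a deviation by one firm does not change beliefs about unvisited firms. Let $H$ be the equilibrium distribution of $Y$, including any randomization over policies. By \cite{wei}, the consumer uses the reservation value $z\ge0$ determined by
\[
\int (y-z)^+\,dH(y)\le c,\qquad\text{with equality if } z>0. \tag{$\star$}\label{star}
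\]
Note that $z<1$. She buys at once if $Y\ge z$. Otherwise she leaves the market if $z=0$ and continues if $z>0$. If she runs out of firms, she takes the best nonnegative net value, breaking ties uniformly. Search is \textit{active} if she visits a second firm with positive probability.

In equilibrium, almost every policy used maximizes a firm's expected profit given $z$ and $H$. When $n=\infty$ consumers never return, and a firm maximizes its profit per visitor, $p\,\Prob(Y\ge z)$. Consumer surplus is then $z+\int(y-z)^+dH$, and its frictionless first-best level is $1$.

\begin{remark}\label{compact}
A policy matters for payoffs only through the pair $(p,F)$, where $F$ is the distribution of $\E[X\mid\omega,s]$. The set $\mathcal C$ of feasible pairs is weakly compact. Indeed, signals correspond to distributions over posteriors $\nu\in\Delta([0,1]\times T)$ that average to the prior (\cite{kg}). These form a compact set, and $F$ is the average of the measure $\sum_s\Prob_\nu(s)\,\delta_{\E_\nu[X\mid s]}$, which is continuous in $\nu$.
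\end{remark}

Our results depend on $f$ through one matrix and one vector:
\[
P_{st}=f(s,t\mid 1),\qquad b_s=\sum_t\frac{\partial f}{\partial x}(s,t\mid 1).
\]
The matrix $P$ is the distribution of impressions and data at the best match, and also their limiting distribution as $\sigma\to0$. The vector $b$ records how impressions respond to the match value. Let $\col P$ be the column space of $P$, and let $\rho=P\one$, a strictly positive probability vector.

\begin{definition}
The data \textit{span} the impressions if $P$ has rank $|S|$. The \textit{rent coefficient} is
\[
\kappa=\min\Big\{\sum_s w_s:\ w\ge0,\ w\in b+\col P\Big\}.
\]
\end{definition}

This linear program is feasible because $\rho\in\col P$. We have $\kappa=0$ if and only if $b\in\col P$, so spanning implies $\kappa=0$. Conversely, suppose that spanning fails. The entries of $b$ sum to zero while those of $\rho$ do not, so $\col P$ meets the space of zero-sum vectors in a proper subspace. Hence $\kappa>0$ for every $b$ outside that subspace. This is the sense in which, \textit{generically}, either the data span or $\kappa>0$. Spanning is impossible if $|T|<|S|$. With full support and $|T|\ge|S|$, it holds for almost every $P$.

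\subsection{Rents at a Single Firm}

Fix $z\in[0,1)$ and consider a visitor who buys if and only if $Y\ge z$. Put
\[
Q=1-G(z),\quad m=\E[X\mid X\ge z],\quad W=Q(m-z),\quad V=\int_z^1(x-m)^2\,dG(x).
\]
We write $V(z)$ and so on when the argument matters. Given a policy, let $r=z+p$. The policy's \textit{profit}, \textit{rent} and \textit{waste} are
\[
J=p\,\Prob(\text{sale}),\qquad R=\E(Y-z)^+=\E[X-r;\,\text{sale}],
\]
\[
L=\E[(X-z)^+;\,\text{no sale}]+\E[(z-X)^+;\,\text{sale}].
\]
Both $J+R$ and $W-L$ equal $\E[X-z;\,\text{sale}]$, so
\begin{equation}\label{acct}
J=W-R-L .
\end{equation}

Let $\Pi(z)$ be the maximal profit, and call a policy that attains it \textit{optimal at $z$}. The maximum exists because $J$ is upper semicontinuous in $(p,F,z)$ and $\mathcal C$ is compact. Full disclosure shows that $\Pi(z)>0$. The function $\Pi$ is nonincreasing, and it is $1$-Lipschitz because a rise in $z$ can be offset by an equal price cut. Since $R$ is continuous in $(p,F,z)$, we obtain the following.

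\begin{remark}\label{closed}
Suppose that $z_k\to z<1$, and take policies whose profits at $z_k$ are within $o(1)$ of $\Pi(z_k)$. Then a subsequence converges to a policy that is optimal at $z$, and the rents converge to its rent.
\end{remark}

The small parameter in this subsection is
\[
\varepsilon=\sigma\delta,\qquad\text{where }\delta=1-z .
\]
It is small if impressions are weak or if the reservation value is high. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They are uniform in $\sigma$, $z$ and the policy, with constants that depend only on $G$ and $f$. Because $g$ is bounded above and away from zero,
\[
Q\asymp\delta,\qquad m-z\asymp\delta,\qquad W\asymp\delta^2,\qquad \sigma V\asymp\varepsilon\delta^2 .
\]
Moreover, when $1-x=O(\delta)$,
\begin{equation}\label{taylor}
f_\sigma(s,t\mid x)=P_{st}+O(\varepsilon),\qquad \sum_t f_\sigma(s,t\mid x)=\rho_s+\sigma(x-1)b_s+o(\varepsilon).
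\end{equation}

A \textit{test} is a measurable function $a:[0,1]\times T\to[0,1]$, read as the probability of announcing ``pass.'' The efficient test is $\chi(x,t)=\one\{x\ge z\}$. Define the vector $U(a,r)\in\mathbb R^S$ and the number $L(a)$ by
\[
U_s(a,r)=\sum_t\int (x-r)\,a(x,t)\,f_\sigma(s,t\mid x)\,dG,\qquad
L(a)=\sum_t\int|x-z|\,|a-\chi|\,f_\sigma(t\mid x)\,dG .
\]
If $r\ge z$ and $U(a,r)\ge0$, every impression buys at price $r-z$ after a pass. Any other sales only add to profit. The calculation behind (\ref{acct}) then gives
\begin{equation}\label{test}
\Pi(z)\ge W-L(a)-\sum_sU_s(a,r).
\end{equation}

A general policy is not a test, since a realization may persuade some impressions and not others. Given a policy and $t\in T_j$, let $a(x,t)$ be the probability of a realization after which all impressions in $S_j$ buy. Let $\tilde a(x,t)$ be the probability of one after which some, but not all, of them buy. Put
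\[
N=\sum_t\int(x-z)^+\,\tilde a\,dG .
\]
The first lemma shows that realizations of the second kind are wasteful.

\begin{lemma}\label{book}
Every policy satisfies the following.
\begin{enumerate}
\item $U(a,r)\ge0$ and $\sum_sU_s(a,r)\le R$.
\item $L(a+\chi\tilde a)\le L-\phi N$.
\item $\sum_t\int|x-r|\,\tilde a\,dG\le(1+1/\phi)N$.
\item $\sum_t\int|a-\chi|\,dG$ and $|\Prob(\mathrm{sale})-Q|$ are at most a constant times $\sqrt L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1, $U_s(a,r)$ is the expectation of $X-r$ on the event that the impression is $s$ and all impressions in its block would buy. These events are disjoint, are determined by $(\omega,s)$, and imply $\E[X\mid\omega,s]\ge r$.

For 2, condition on $x$. The probability of data $t$ and a sale is at least $a f_\sigma(t\mid x)$. The probability of data $t$ and no sale is at least $(1-a-\tilde a)f_\sigma(t\mid x)+\phi\tilde a$. Substitute these bounds into the definition of $L$.

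For 3, consider the event that the consumer buys although some impression in her block would not. It is determined by $(\omega,s)$, so $X-r$ has nonnegative expectation on it. Given $x$, it occurs together with data $t$ with a probability between $\phi\tilde a$ and $\tilde a$. Hence
\[
\phi\sum_t\int(r-x)^+\tilde a\,dG\le\sum_t\int(x-r)^+\tilde a\,dG\le N .
\]

For 4, the bounds used for 2 give $\sum_t\int|x-z||a-\chi|\,dG\le L/\phi$. For any $h>0$, splitting at $|x-z|=h$ yields $\sum_t\int|a-\chi|\,dG\le2|T|h\max g+L/(\phi h)$. In the same way, $|\Prob(\text{sale})-Q|\le2h\max g+L/h$. Take $h=\sqrt L$, or let $h\to0$ if $L=0$.
\end{proof}

Next, we compute what a firm earns by letting the cutoff depend on its data.

\begin{lemma}\label{upper}
$\Pi(z)\ge W-\sigma V(\kappa+o(1))$.
\end{lemma}

\begin{proof}
Let $w=b+Pu$ attain $\kappa$, let $\bar u=\max_t|u_t|$, and fix $\eta\in(0,1)$. Define cutoffs $z_t\ge z$ and a number $r$ by
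\[
G(z_t)-G(z)=\frac{\sigma V(u_t+\bar u)}{m-z},\qquad r=m+\frac{\sigma V(\bar u-\eta)}{Q}.
\]
Both $z_t-z$ and $r-m$ are $O(\varepsilon\delta)$, so for small $\varepsilon$ the cutoffs exist and $r>z$. For the test $a(x,t)=\one\{x\ge z_t\}$,
\[
U_s(a,r)=\sum_t\int_z^1(x-m)f_\sigma\,dG-(r-m)\sum_t\int_z^1f_\sigma\,dG+\sum_t\int_z^{z_t}(r-x)f_\sigma\,dG,
\]
where $f_\sigma=f_\sigma(s,t\mid x)$. Applying (\ref{taylor}) to each term gives
\[
U(a,r)=\sigma V\big(b-(\bar u-\eta)\rho+Pu+\bar u\rho+o(1)\big)=\sigma V\big(w+\eta\rho+o(1)\big).
\]
This vector is positive for small $\varepsilon$, and its entries sum to $\sigma V(\kappa+\eta+o(1))$. Also $L(a)=O(\varepsilon^2\delta^2)=o(\sigma V)$. Since $\eta$ is arbitrary, the claim follows from (\ref{test}).
\end{proof}

\begin{example}\label{ex}
Let $G$ be uniform and $S=T=\{-1,1\}$. For $\gamma\in[0,1)$, let
\[
f_\sigma(s,t\mid x)=\frac{1-\sigma s(1-x)/2}{2}\cdot\frac{1+\gamma st}{2}.
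\]
Under the efficient test, a pass is worth $m+\sigma s\delta^2/24$ to impression $s$, to first order in $\sigma$. If $\gamma=0$, the data are useless and $\kappa=1/2$. If $\gamma>0$, the data span. The firm can keep the cutoff $z$ when $t=1$ and raise it by $\sigma\delta^2/(6\gamma)$ when $t=-1$. To first order, a pass is now worth
\[
m+\frac{\sigma s\delta^2}{24}+\frac{1-\gamma s}{2}\cdot\frac{\sigma\delta^2}{12\gamma}=m+\frac{\sigma\delta^2}{24\gamma}
\]
to both impressions.
\end{example}

By Lemma \ref{upper}, there is a constant $C_0$ such that $\Pi(z)\ge W-C_0\varepsilon\delta^2$ for small $\varepsilon$. Call a policy \textit{nearly efficient} if $R+L\le2C_0\varepsilon\delta^2$. By (\ref{acct}), optimal policies are nearly efficient. Every nearly efficient policy has $J=W(1+O(\varepsilon))$, so part 4 of Lemma \ref{book} gives
\begin{equation}\label{near}
\sum_t\int|a-\chi|\,dG=O(\sqrt\varepsilon\,\delta),\qquad \frac{\Prob(\text{sale})}{Q}=1+O(\sqrt\varepsilon),\qquad \frac{p}{m-z}=1+O(\sqrt\varepsilon).
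\end{equation}

We now show that, to first order, the cutoff policies are optimal and the firm's entire shortfall from $W$ goes to the consumer.

\begin{lemma}\label{rent}
Every policy that is optimal at $z$ leaves the rent $R=\sigma V(\kappa+o(1))$.
\end{lemma}

\begin{proof}
By linear programming duality, there is $\lambda\in\mathbb R^S$ with
\[
\lambda_s\le1\text{ for all }s,\qquad P^\top\lambda=0,\qquad\lambda\cdot b=\kappa .
\]
Put $\psi_t(x)=\sum_s\lambda_sf_\sigma(s,t\mid x)$. Part 1 of Lemma \ref{book} gives
\[
R\ge\lambda\cdot U(a,r)=\sum_t\int(x-r)\,a(x,t)\,\psi_t(x)\,dG .
\]
We split the integral at $x_0=z-\delta/\phi$.

First, take $x<x_0$. Since $P^\top\lambda=0$, some impression in the block of $t$ has $\lambda_s\le0$. Thus $\psi_t(x)\le f_\sigma(t\mid x)-\phi\le(1-\phi)f_\sigma(t\mid x)$. The policy makes sales, so $p\le\delta$, and therefore $0<r-x\le(1+\phi)(z-x)$. This region contributes at least
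\[
-(1-\phi^2)\sum_t\int(z-x)^+a\,f_\sigma(t\mid x)\,dG\ge-(1-\phi^2)L .
\]

Second, take $x\ge x_0$. Here $x-r=O(\delta)$, and (\ref{taylor}) gives $\psi_t=O(\varepsilon)$ and $\sum_t\psi_t(x)=\sigma(x-1)\kappa+o(\varepsilon)$. By (\ref{near}), replacing $a$ by $\chi$ and then $r$ by $m$ changes the integral by $O(\varepsilon^{3/2}\delta^2)=o(\sigma V)$. This region therefore contributes
\[
\int_z^1(x-m)\big(\sigma(x-1)\kappa+o(\varepsilon)\big)\,dG+o(\sigma V)=\sigma V(\kappa+o(1)).
\]

Hence $R+(1-\phi^2)L\ge\sigma V(\kappa-o(1))$. On the other hand, Lemma \ref{upper} and (\ref{acct}) give $R+L\le\sigma V(\kappa+o(1))$. Subtracting shows that $L=o(\sigma V)$, and the claim follows.
\end{proof}

Under spanning, Lemma \ref{rent} says only that the rent is small. That is not enough for the paradox, since any positive rent pays for a cheap enough visit. The next lemma shows that the rent is exactly zero.

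\begin{lemma}\label{zero}
Suppose that the data span the impressions. There is $\bar\varepsilon\in(0,1)$ such that, whenever $\sigma(1-z)\le\bar\varepsilon$, every policy satisfies
\[
J\le\Pi(z)-R/2 .
\]
In particular, every optimal policy leaves zero rent.
\end{lemma}

\begin{proof}
If the policy is not nearly efficient, then $\Pi(z)-J\ge R+L-C_0\varepsilon\delta^2\ge(R+L)/2$. So suppose that it is nearly efficient. We turn it into a test, and then adjust the test and the price until every impression is indifferent after a pass.

Let $a'=a+\chi\tilde a$ and $\xi=\|U(a',r)\|_1$. Parts 1--3 of Lemma \ref{book} give
\begin{equation}\label{xi}
L(a')\le L-\phi N,\qquad \xi\le R+(1+1/\phi)N .
\end{equation}
In particular $N\le L/\phi$, so $\xi=O(\varepsilon\delta^2)$. Note also that $|a'-\chi|\le|a-\chi|$.

Because $P$ has full row rank, there is a constant $C_1$ such that every matrix $\tilde P$ near $P$ has a right inverse $\tilde P^+$ with $\|\tilde P^+v\|_\infty\le C_1\|v\|_1$ for all $v$. Let $M=4C_1$. We raise the price by
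\[
e=M\xi/Q=O(\varepsilon\delta)
\]
and withdraw some passes on the interval $I=[z,z+\varepsilon^{1/4}\delta]$. By (\ref{near}), for small $\varepsilon$ and every $t$ the mass available there is
\[
\ell_t=\int_Ia'(x,t)\,dG\ge\tfrac12\,\varepsilon^{1/4}\delta\min g .
\]
Define
\[
\tilde P_{st}=\frac1{p\,\ell_t}\int_I(r+e-x)\,a'\,f_\sigma(s,t\mid x)\,dG,\qquad
\tilde\rho_s=\frac1Q\sum_t\int a'\,f_\sigma(s,t\mid x)\,dG .
\]
On $I$ we have $r+e-x=p(1+o(1))$. So (\ref{taylor}) and (\ref{near}) give $\tilde P=P+o(1)$ and $\tilde\rho=\rho+o(1)$, and hence $\tilde\rho-\tilde P\one=o(1)$. Define $d\in\mathbb R^T$ by
\[
p\,d=M\xi\one+\tilde P^+\Big(M\xi\,(\tilde\rho-\tilde P\one)-U(a',r)\Big).
\]
Each entry of the last term has absolute value at most $C_1\xi(1+o(1))\le M\xi/2$. Therefore
\[
0\le d_t\le 2M\xi/p=O(\varepsilon\delta),
\]
and so $d_t\le\ell_t$ for small $\varepsilon$. It follows that
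\[
a''(x,t)=a'(x,t)\Big(1-\frac{d_t}{\ell_t}\one\{x\in I\}\Big)
\]
is a test. By construction,
\[
U(a'',r+e)=U(a',r)-eQ\tilde\rho+p\tilde Pd=0 .
\]

The withdrawn passes were worth little, since
\[
L(a'')\le L(a')+\varepsilon^{1/4}\delta\sum_td_t=L(a')+O(\varepsilon^{1/4})\,\xi .
\]
Combining this with (\ref{test}) and (\ref{xi}), we get, for small $\varepsilon$,
\[
\Pi(z)\ge W-L+\phi N-O(\varepsilon^{1/4})(R+N)\ge W-L-R/2=J+R/2 .\qedhere
\]
\end{proof}

\subsection{Infinitely Many Firms}

When $n=\infty$, a symmetric equilibrium is a reservation value $z\in[0,1)$ and a distribution over policies that are optimal at $z$, such that the mean rent is at most $c$, with equality if $z>0$. Let $\bar R(z)$ be the largest rent left by a policy that is optimal at $z$.

\begin{lemma}\label{exinf}
Let $n=\infty$. A symmetric equilibrium exists. If $\bar R(z')\ge c$, there is one with $z\ge z'$.
\end{lemma}

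\begin{proof}
If $\bar R<c$ everywhere, take $z=0$ and any optimal policy. Otherwise, Remark \ref{closed} and the bound $R\le1-z$ show that $\{\bar R\ge c\}$ is a nonempty closed subset of $[0,1-c]$. Let $z$ be its maximum. Some optimal policy at $z$ leaves a rent of at least $c$. Taking limits from the right gives one that leaves at most $c$. A mixture of the two satisfies (\ref{star}).
\end{proof}

When $\kappa>0$, write
\[
\delta_c=\left(\frac{12\,c}{\sigma\kappa\,g(1)}\right)^{1/3}.
\]
We can now state the main result.

\begin{theorem}\label{main}
Let $n=\infty$. There is $\bar\sigma>0$, depending only on $G$ and $f$, such that the following hold for each $\sigma\le\bar\sigma$.
\begin{enumerate}
\item Suppose that the data span the impressions. Then, for every $c>0$, every symmetric equilibrium has no active search and zero consumer surplus, and firms earn the monopoly profit $\Pi(0)=\mu-o(\sigma)$ per visitor.
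\item Suppose that $\kappa>0$, as is generic when the data do not span. Then, along every family of symmetric equilibria with $c\to0$,
\begin{equation}\label{rates}
\text{prices}\sim\frac{\delta_c}2,\qquad 1-\text{consumer surplus}\sim\delta_c,\qquad\text{expected visits}\sim\frac1{g(1)\delta_c}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
For 1, take $\bar\sigma=\bar\varepsilon$. By Lemma \ref{zero}, optimal policies leave zero rent at every $z\in[0,1)$. So (\ref{star}) forces $z=0$, and consumer surplus is zero. Since $W(0)=\mu$ and $\kappa=0$, Lemma \ref{upper} gives the profit.

For 2, use Lemma \ref{rent} to choose $\bar\sigma$ so that optimal policies satisfy
\begin{equation}\label{half}
R\ge\tfrac34\,\sigma\kappa V(z)\qquad\text{for all }z\in[0,1)\text{ and }\sigma\le\bar\sigma .
\end{equation}
By (\ref{star}), $V(z)\to0$ as $c\to0$, so $z\to1$. Then $\varepsilon\to0$ and (\ref{star}) eventually binds, so Lemma \ref{rent} gives $c\sim\sigma\kappa V(z)$. Continuity of $g$ at $1$ gives $V\sim g(1)\delta^3/12$, $m-z\sim\delta/2$ and $Q\sim g(1)\delta$. Hence $\delta\sim\delta_c$. Consumer surplus is $z+c$, and the expected number of visits is the reciprocal of the probability of a sale. The remaining claims follow from (\ref{near}).
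\end{proof}

Some restriction on strength is needed in part 1.\footnote{Let $G$ be uniform, let $t=s$, and suppose that $\E[X\mid s]>0.9$ for some $s$. Zero rent at $z=0$ requires $p>0.9$, and so a sale probability below $0.2$. This earns less than the $1/4$ available under full disclosure. Hence $z>0$ when $c$ is small.} However, the lemmata require only that $\sigma(1-z)$ be small, and near the competitive outcome this is true for every $\sigma$. The rank condition therefore matters at any strength.

\begin{theorem}\label{strong}
Let $n=\infty$, and fix any $\sigma\in(0,1]$.
\begin{enumerate}
\item If the data span the impressions, there is $\underline p>0$ such that, for every $c>0$ and in every symmetric equilibrium, prices are at least $\underline p$ and consumer surplus is at most $1-\underline p$.
\item If $\kappa>0$, there is a family of symmetric equilibria that satisfies (\ref{rates}) as $c\to0$.
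\end{enumerate}
\end{theorem}

\begin{proof}
For 1, Lemma \ref{zero} and (\ref{star}) imply that $z=0$ or $\sigma(1-z)>\bar\varepsilon$. Either way, $z\le1-\bar\varepsilon$. Let $\underline p=\Pi(1-\bar\varepsilon)$. Prices are at least $\Pi(z)\ge\underline p$. By (\ref{acct}), consumer surplus is at most $z+W(z)-\Pi(z)\le1-\underline p$.

For 2, Lemma \ref{rent} shows that $\bar R(z')>0$ for all $z'$ close to $1$. Lemma \ref{exinf} then supplies equilibria with $z\to1$ as $c\to0$. The rates follow as in the proof of Theorem \ref{main}.
\end{proof}

When $\kappa>0$, letting $c\to0$ at a fixed small $\sigma$ gives competition, whereas at $\sigma=0$ impressions are uninformative and the paradox holds. The next result describes the transition. Note that $V'(z)=-(m(z)-z)^2g(z)<0$, so $V$ falls continuously and strictly from $V(0)=\Var(X)$ to $V(1)=0$.

\begin{theorem}\label{scale}
Let $n=\infty$ and $\kappa>0$. Take any sequence of symmetric equilibria with $\sigma\to0$ and $c/\sigma\to\theta\in(0,\infty)$. Let $z^*=0$ if $\theta\ge\kappa\Var(X)$, and otherwise let $z^*$ be the unique solution of
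\[
\kappa\,\big(1-G(z^*)\big)\Var(X\mid X\ge z^*)=\theta .
\]
Then consumer surplus converges to $z^*$, prices converge to $\E[X-z^*\mid X\ge z^*]$, and the probability that a visit ends in a sale converges to $1-G(z^*)$. Search is eventually active if $\theta<\kappa\Var(X)$ and eventually inactive if $\theta>\kappa\Var(X)$.
\end{theorem}

\begin{proof}
By Lemma \ref{rent}, the mean rent divided by $\sigma$ is $\kappa V(z)+o(1)$. So, by (\ref{star}), any limit point $\hat z$ of the reservation values satisfies $\kappa V(\hat z)\le\theta$, with equality if $z>0$ along the subsequence. This forces $\hat z=z^*$. It also forces $z=0$ eventually if $\theta>\kappa\Var(X)$. Consumer surplus lies in $[z,z+c]$, and the other claims follow from (\ref{near}).
\end{proof}

In Example \ref{ex} with $\gamma=0$, limiting consumer surplus is $\big(1-(24\theta)^{1/3}\big)^+$. If $c=\sigma/192$, consumers thus obtain $1/2$ in the limit, even though their impressions become worthless as information. With any fixed $\gamma>0$, they obtain exactly zero once $\sigma$ is small.

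\begin{remark}\label{data}
Suppose that the data are a noisy reading of the impression, so that $f(s,t\mid x)=f(s\mid x)K_{st}$ for a strictly positive stochastic matrix $K$. Suppose also that $b\neq0$, and let $\beta_s=b_s/\rho_s$. Then
\[
\kappa=\min\{\rho\cdot v:\ v\ge0,\ v\in\beta+\col K\}.
\]
\begin{enumerate}
\item \textit{Deleting} the data leaves $\col K=\mathbb R\one$ and gives $\kappa=-\min_s\beta_s>0$.
\item \textit{Adding noise} through an invertible stochastic matrix leaves $\col K$ unchanged. It affects neither spanning nor $\kappa$.
\item \textit{Coarsening} the data to fewer than $|S|$ categories destroys spanning.
\item \textit{Showing} the consumer her data makes her impression $(s,t)$, with one block for each $t$. The program becomes $\min\sum_{s,t}P_{st}(\beta_s+u_t)$ subject to $\beta_s+u_t\ge0$ for all $s$ and $t$. Its value is $-\min_s\beta_s$, exactly as if the data had been deleted.
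\end{enumerate}
\end{remark}

\subsection{Finitely Many Firms}

With $n<\infty$, a consumer may return to a firm after visiting all the others. For a distribution $H$ with bounded support, let $z$ solve (\ref{star}). Let $D_H(y)$ be the probability that a firm with net value $y$ has the highest $\min\{Y_i,z\}$ and that this number is nonnegative, when its rivals' net values are drawn from $H$ and ties are broken uniformly. As in \cite{arm} and \cite{cdk}, $D_H$ is the firm's demand when $z>0$. When $z=0$ it is a positive multiple of that demand. In both cases a firm maximizes $p\,\E D_H(Y)$.

The function $D_H$ is nondecreasing and vanishes below $0$. On $[0,z)$ it lies between $H(y-)^{n-1}$ and $H(y)^{n-1}$. For $y\ge z$,
\[
D_H(y)=\frac1n\sum_{j=0}^{n-1}(1-q)^j,\qquad\text{where } q=1-H(z-).
\]
By symmetry, $n\int D_H\,dH=1-H(0-)^n$.

Payoffs are discontinuous, so existence needs an argument. We approximate the game, in the spirit of \cite{sz}, and check that the limit respects our tie-breaking rule.

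\begin{lemma}\label{exfin}
For every finite $n\ge2$, every $\sigma$ and every $c>0$, a symmetric equilibrium exists.
\end{lemma}

\begin{proof}
Add to each net value an independent noise $\zeta_k$, uniform on $[0,1/k]$. For $\alpha\in\Delta(\mathcal C)$, let $H^k_\alpha$ be the distribution of $Y+\zeta_k$, and let $D^k_\alpha(y)=\E D_{H^k_\alpha}(y+\zeta_k)$. The distribution functions $H_\alpha^k$ are $k$-Lipschitz, and the solution of (\ref{star}) is continuous in $H$. So $D^k_\alpha(y)$ is jointly continuous in $(\alpha,y)$, and the payoff $p\,\E D^k_\alpha(Y)$ is continuous on $\mathcal C\times\Delta(\mathcal C)$. The best-response correspondence on the compact convex set $\Delta(\mathcal C)$ thus has a closed graph and nonempty convex values. By \cite{gli}, it has a fixed point $\alpha_k$. Let $v_k$, $H_k$ and $D_k$ be the associated payoff, distribution and demand.

Pass to a subsequence along which $\alpha_k\to\alpha$ and $v_k\to v$. By Helly's theorem, we may also assume that $D_k$ converges to a nondecreasing, right-continuous function $\bar D$ at the continuity points of $\bar D$. Let $H$ be the distribution of $Y$ under $\alpha$. Then $H_k\to H$, and the reservation values satisfy $z_k\to z$.

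First, $D_H\le\bar D$. To see this, take $y'>y\ge0$. If $y\ge z$, then $y'>z_k$ eventually and $\liminf H_k(z_k)\ge H(z-)$, so $\liminf D_k(y')\ge D_H(y)$. If $y<z$, then $\liminf D_k(y')\ge H(y)^{n-1}\ge D_H(y)$. Now let $y'\downarrow y$.

Second, $\liminf D_k(y+h)\ge\bar D(y)$ for every $h>0$. Cut the price of any policy by $h$, apply Fatou's lemma, and let $h\to0$. This shows that every policy satisfies
\begin{equation}\label{cap}
p\,\E D_H(Y)\le p\,\E\bar D(Y)\le v .
\end{equation}
For $y\in(\mu,1)$ we have $H(y-)>0$, so $v\ge D_H(y)\Pi(y)>0$.

Finally, $\alpha_k$-almost every policy has $p\ge v_k$ and sells with probability $v_k/p$. Therefore
\[
\int\frac vp\,d\alpha=\lim_k\frac{1-H_k(0-)^n}{n}\le\frac{1-H(0-)^n}{n}=\int \E D_H(Y)\,d\alpha .
\]
Together with (\ref{cap}), this shows that $\alpha$-almost every policy earns $v$ against $D_H$ and that no policy earns more.
\end{proof}

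\begin{theorem}\label{finite}
There is $\bar\sigma>0$, depending only on $G$ and $f$, such that the following hold for each $\sigma\le\bar\sigma$.
\begin{enumerate}
\item Suppose that the data span the impressions. For every finite $n\ge2$ and every $c\in(0,1)$, there is a symmetric equilibrium with no active search and zero consumer surplus. If $2n(1-c)^{n-1}<c$, every symmetric equilibrium has these properties.
\item Suppose that $\kappa>0$. For every finite $n\ge2$ and every $c<\sigma\kappa\Var(X)/2$, every symmetric equilibrium has active search. Along any sequence of symmetric equilibria with $c\to0$ and $n\to\infty$, at any relative speed, consumer surplus converges to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $z=0$, a firm's best responses are the policies that are optimal at $0$. If $z>0$, a policy's payoff lies between $D_H(z)J$ and $D_H(z)J+(1-q)^{n-1}$. Since $D_H(z)\ge1/n$, every best response then satisfies
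\begin{equation}\label{approx}
J\ge\Pi(z)-n(1-q)^{n-1}.
\end{equation}

For 1, take $\bar\sigma=\bar\varepsilon$. Policies that are optimal at $0$ leave zero rent. Each therefore forms an equilibrium with $z=0$, and every equilibrium with $z=0$ has the stated properties. If $z>0$, then (\ref{star}) gives $q\ge c$. Averaging Lemma \ref{zero} and (\ref{approx}) over the equilibrium policies gives $c\le2n(1-c)^{n-1}$.

For 2, choose $\bar\sigma$ so that (\ref{half}) holds, and let $c<\sigma\kappa\Var(X)/2$. Then $z=0$ would violate (\ref{star}), so $z>0$. Suppose that search is inactive, so that $q=1$. By (\ref{approx}), the equilibrium policies are optimal at $z$, and they sell with probability one. By (\ref{near}), $z=O(\sqrt\sigma)$. After reducing $\bar\sigma$, this implies $V(z)\ge\frac23\Var(X)$. The rent then exceeds $c$ by (\ref{half}), a contradiction.

Now let $c\to0$ and $n\to\infty$. Suppose that $z\to\hat z<1$ along a subsequence. Each firm earns at most $1/n$, so
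\[
\Pi(z)\sum_{j=0}^{n-1}(1-q)^j\le1 .
\]
Hence $q$ stays away from $0$, and the error term in (\ref{approx}) vanishes. In each equilibrium, pick a best response whose rent is at most $c$. By Remark \ref{closed}, some policy that is optimal at $\hat z$ leaves zero rent, which contradicts (\ref{half}). So $z\to1$.

Fix $y\in(0,1)$. Eventually $y\le z$, and a firm that uses a policy optimal at $y$ earns at least $H(y-)^{n-1}\Pi(y)$. This is at most $1/n$, so $H(y-)^n\to0$. Let $Y^*$ be the net value of the consumer's final choice. Then $(Y^*-z)^+$ is the sum of $(Y_i-z)^+$ over the firms she visits. By (\ref{star}), its expectation is $c$ times the expected number of visits, which covers her search costs. Consumer surplus is therefore at least
\[
\E\min\{Y^*,z\}\ge y\big(1-H(y-)^n\big)\to y .
\]
Since $y<1$ was arbitrary, the proof is complete.
\end{proof}

\section{Discussion}

\cite{whit} concludes that product differentiation alone cannot sustain search when firms control information. Our results identify something that can, even when all consumers are alike and all search is costly: a private impression that firms' data cannot offset. The impression need not be useful in itself. In Theorem \ref{scale} it is worthless in the limit, and all useful information comes from firms. Its role is to protect a small rent. That rent pays for search, search raises the reservation value, and a higher reservation value leads firms to use more selective tests.

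This bears on two kinds of regulation. The first is minimum disclosure. A mandated signal whose realization the firm sees, and can build upon, is the case $t=s$. The matrix $P$ is then diagonal, so the data span, and in a large market a weak mandate leaves the paradox intact at every search cost. The same signal, seen only by the consumer, gives $\kappa>0$ as long as $b\ne0$.

The second is privacy. A ban on personalized prices does not secure competition here, since prices are uniform throughout. By Remark \ref{data}, invertible noise does not secure it either: it changes the constants $\bar\sigma$ and $\underline p$, but spanning survives, and with it the price floor of Theorem \ref{strong}. Coarsening the data to fewer categories than there are impressions generically removes that floor. Showing consumers their data gives the same rent coefficient as deleting them.

Three questions are left open. We have not determined the limit as $c\to0$ in the nongeneric case in which spanning fails but $\kappa=0$. Under spanning, we have not excluded equilibria with search when the number of firms is small given the search cost. And Lemma \ref{zero} relies on a bounded right inverse of $P$, so it does not cover a continuum of impressions.

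\end{document}
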